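# A SHORT PROOF THAT PROBABILISTICALLY CONSTRAINED LINEAR PROGRAMS WITH SYMMETRIC LOG-CONCAVE UNCERTAINTY ARE CONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagoa, Li, and Sznaier showed that a linear program with individual probabilistic constraints is convex when the uncertainty has a symmetric log-concave density and the risk levels lie in $[0,1/2]$. Their proof quotes the existence of floating bodies for such densities. We give a direct proof of the same theorem which, apart from elementary convexity and calculus, needs only Prékopa's theorem on marginals of log-concave functions. The key inequality comes from differentiating twice the expected deficit in the triangle inequality $|u+v|\le |u|+|v|$. The existence of floating bodies for these densities follows as a corollary.

**Key words.** probabilistic constraints, linear program, convexity, log-concavity, floating body

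**AMS subject classifications.** 90C15, 90C25, 52A40

## 1. Introduction

A designer who accepts a small probability of violating a specification can often find a simple solution where a worst-case formulation offers a complicated one, or none. Lagoa, Li, and Sznaier [6] develop this idea for controller design. Their method rests on a convexity theorem, which rests in turn on a substantial result of convex geometry. The aim of this paper is to prove the convexity theorem directly.

**1.1. The probabilistically constrained linear program.** Let $c\in\mathbf R^\ell$ and risk levels $\varepsilon_1,\dots,\varepsilon_k$ be fixed, and let the data $(a^i,b_i)\in\mathbf R^\ell\times\mathbf R$ be random. The probabilistically constrained linear program (PCLP) asks for the minimum of $c^Tx$ over the set

$$\{x\in\mathbf R^\ell:\ \operatorname{Prob}\{x^Ta^i\le b_i\}\ge 1-\varepsilon_i,\ \ i=1,\dots,k\}.$$

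Theorem 3.1 of [6] shows that this set is convex if each $\varepsilon_i$ lies in $[0,1/2]$ and the deviation of each constraint from its nominal value has a symmetric log-concave density.

**1.2. Where does the difficulty lie?** Log-concavity controls the probability of a convex set under translation. Changing $x$, however, rotates the half-space $\{a:x^Ta\le b\}$, and without symmetry the conclusion can fail [6, section 2.4]. In [6], rotations are handled by quoting the existence of a *floating body*, a convex set all of whose supporting hyperplanes cut off the same probability. That statement carries essentially the whole content of the theorem.

We compare the three directions $x$, $y$, and $x+y$ by translating a single log-concave function of two variables. The three probabilities of interest appear together in one second derivative.

**1.3. Previous results.** Floating bodies of symmetric convex bodies were shown to exist by Meyer and Reisner [8] and, independently, by Ball. The log-concave case used in [6] is in [9], and Bobkov [2] extended it to distributions with heavier tails.

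The simplest earlier proof known to us is that of Cordero-Erausquin, Fradelizi, Paouris, and Pivovarov [4, section 3.1, Theorem 3.5, and Remark 3.6]. It has three stages.

1. Ball's theorem on integrals along rays [1] is derived, by a change of variables, from the dimensional (Borell–Brascamp–Lieb) form of Prékopa's theorem for negative powers of convex functions.
2. Passing to planar marginals yields a version for measures of Busemann's theorem on central sections [3].
3. The probability of a symmetric slab is expressed, up to a Jacobian, as a central section in one more dimension.

The proof below uses only the ordinary form of Prékopa's theorem. It needs neither Ball's theorem nor Busemann's, and it involves no reduction to the plane, no integration over hyperplanes, and no smoothing of the density. The argument of [4] has the advantage of also covering heavier tails, which are outside the scope of [6] and of this paper.

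Two ideas are borrowed. First, the passage to symmetric slabs and the use of one extra coordinate, which here is a uniform random variable, are both present in [4]. Second, Langharst [7, Theorem 3] applies Prékopa's theorem to a two-parameter family of translates and takes the second derivative along a level direction. He obtains a Hessian inequality for smooth functions, from which Ball's theorem follows by approximation. His is the closest method to ours and suggested it. Another infinitesimal proof of Busemann's theorem appears in [5, section 4]. Our contribution is to apply this device to the deficit in the triangle inequality, where it gives the required three-point inequality at once.

**1.4. The sequel.** Section 2 collects the preliminaries, and section 3 contains the theorem and its proof. Section 4 recovers the floating body, and section 5 concludes.

## 2. Preliminaries: Log-concavity

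**2.1. Log-concave functions and Prékopa's theorem.** We call $g:\mathbf R^n\to[0,\infty)$ *log-concave* if

$$g((1-\lambda)z^0+\lambda z^1)\ge g(z^0)^{1-\lambda}g(z^1)^{\lambda}$$

for all $z^0,z^1\in\mathbf R^n$ and $0<\lambda<1$. Indicators of convex sets and positive parts of concave functions are log-concave. The property is preserved by products and by affine substitutions, and it makes every set $\{g>c\}$ convex. We quote one classical result.

THEOREM 2.1 (Prékopa [10]). *If $G:\mathbf R^m\times\mathbf R^n\to[0,\infty)$ is log-concave and $\int G(w,z)\,dz$ is finite for every $w$, then this integral is a log-concave function of $w$.*

**2.2. Admissible distributions.** From now on, $\Delta a$ is a random vector in $\mathbf R^\ell$ with a log-concave density $f$ satisfying $f(-z)=f(z)$. Every $U=x^T\Delta a$ has three standard properties.

(a) *$\operatorname{Prob}\{|U|=r\}=0$ for $r>0$.* Indeed, either $x=0$ or $U$ has a density.

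(b) *$\operatorname{Prob}\{|U|<r\}>0$ for $r>0$.* The set $\{f>0\}$ is convex, symmetric, and of positive volume, so it contains a neighborhood of the origin.

(c) *$\mathbf E|U|<\infty$.* For $x\ne0$, the function $t\mapsto\operatorname{Prob}\{U>t\}$ is log-concave by Theorem 2.1, equals $1/2$ at $0$, and tends to $0$. It therefore decays exponentially.

**2.3. Additional notation.** For $x\in\mathbf R^\ell$ and $r\ge0$, put

$$\psi(x,r)\doteq\operatorname{Prob}\{|x^T\Delta a|\le r\}.$$

This function is right-continuous in $r$, and $\psi(\lambda x,\lambda r)=\psi(x,r)$ for $\lambda>0$.

Let $\tau$ be uniform on $[-1,1]$ and independent of $\Delta a$. For $r>0$, the variable $W=x^T\Delta a+r\tau$ has density $w\mapsto\operatorname{Prob}\{|x^T\Delta a-w|\le r\}/(2r)$, which is continuous at $0$ by (a). Since $\frac{d}{dt}\mathbf E|W+t|=1-2\operatorname{Prob}\{W<-t\}$, we get

$$\frac{d^2}{dt^2}\bigg|_{t=0}\mathbf E\,|x^T\Delta a+r\tau+t|=\frac{\psi(x,r)}{r}.\tag{2.1}$$

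## 3. Convexity of the PCLP

Intersections preserve convexity, so one constraint suffices. As in [6], we may also take the right-hand side to be deterministic. If it equals $b+\Delta b$, where $(\Delta a,\Delta b)$ has a symmetric log-concave density, apply the theorem in $\mathbf R^{\ell+1}$ with nominal vector $(a_0,0)$ and restrict to points $(x,-1)$.

THEOREM 3.1 ([6, Theorem 3.1]). *Suppose that $\Delta a$ has a log-concave density symmetric about the origin. For every $a_0\in\mathbf R^\ell$, $b\in\mathbf R$, and $0\le\varepsilon\le1/2$, the set*

$$\mathcal X_\varepsilon\doteq\{x\in\mathbf R^\ell:\ \operatorname{Prob}\{x^T(a_0+\Delta a)\le b\}\ge1-\varepsilon\}$$

*is convex.*

*Proof.* By symmetry, $\operatorname{Prob}\{x^T\Delta a\le r\}$ equals $(1+\psi(x,r))/2$ when $r\ge0$. When $r<0$, it is less than $1/2$ by (b). Hence $\mathcal X_\varepsilon$ is the preimage of the cone

$$\mathcal C_\varepsilon\doteq\{(x,r):\ r\ge0,\ \psi(x,r)\ge1-2\varepsilon\}$$

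under the affine map $x\mapsto(x,\,b-x^Ta_0)$. A cone closed under addition is convex, so it is enough to prove that

$$\psi(x+y,r+s)\ge\min\{\psi(x,r),\psi(y,s)\}\tag{3.1}$$

for $x,y\in\mathbf R^\ell$ and $r,s\ge0$. By right-continuity, we may assume $r,s>0$.

Let $\kappa(u,v)\doteq\max\{0,\min\{u,-v\}\}$. This is the positive part of a concave function, so it is log-concave. Moreover,

$$|u|+|v|-|u+v|=2\kappa(u,v)+2\kappa(-u,-v),\tag{3.2}$$

since both sides equal $2\min\{|u|,|v|\}$ when $uv<0$ and vanish otherwise. Using the same $\tau$ in both variables, set

$$A\doteq x^T\Delta a+r\tau,\qquad B\doteq y^T\Delta a+s\tau,\qquad F(p,q)\doteq\mathbf E\,\kappa(A+p,B+q).$$

The function $F$ is finite by (c), and it is continuous because $\kappa$ is Lipschitz. It is log-concave by Theorem 2.1, being the integral over $(z,\theta)$ of the log-concave function

$$\tfrac12\,\kappa(x^Tz+r\theta+p,\ y^Tz+s\theta+q)\,f(z)\,\mathbf 1_{[-1,1]}(\theta).$$

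Thus $\{F>F(0,0)\}$ is an open convex subset of the plane, possibly empty, that omits the origin. Some line through the origin therefore misses it. Fix a direction $(p,q)\ne(0,0)$ of such a line, so that

$$F(tp,tq)\le F(0,0)\quad\text{for all }t\in\mathbf R.$$

The pairs $(A,B)$ and $(-A,-B)$ have the same distribution, so (3.2) gives

$$\mathbf E|A+tp|+\mathbf E|B+tq|-\mathbf E|A+B+t(p+q)|=2F(tp,tq)+2F(-tp,-tq).$$

The right side is largest at $t=0$. Hence the second derivative of the left side at $t=0$ is nonpositive. Noting that $A+B=(x+y)^T\Delta a+(r+s)\tau$ and applying (2.1) to each term, we obtain

$$\frac{p^2}{r}\,\psi(x,r)+\frac{q^2}{s}\,\psi(y,s)\le\frac{(p+q)^2}{r+s}\,\psi(x+y,r+s).$$

By the Cauchy–Schwarz inequality, $(p+q)^2/(r+s)\le p^2/r+q^2/s$. Dividing by the positive number $p^2/r+q^2/s$ shows that $\psi(x+y,r+s)$ is at least a weighted average of $\psi(x,r)$ and $\psi(y,s)$. This proves (3.1), and with it the theorem. $\square$

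## 4. On the floating body and the closed form of the PCLP

The geometric result assumed in [6] now follows from (3.1), as does the closed form of the constraint in [6, section 4.1].

COROLLARY 4.1 (Meyer and Reisner [9]). *Suppose that $\Delta a$ has a log-concave density symmetric about the origin, and let $0<\varepsilon<1/2$. Then*

$$h_\varepsilon(x)\doteq\min\{r\ge0:\ \psi(x,r)\ge1-2\varepsilon\}$$

*is a norm. Every supporting hyperplane of its dual unit ball $K_\varepsilon$ cuts off probability exactly $\varepsilon$, and*

$$\mathcal X_\varepsilon=\{x\in\mathbf R^\ell:\ h_\varepsilon(x)\le b-x^Ta_0\}.$$

*Proof.* The minimum exists because $\psi(x,\cdot)$ is right-continuous and increases to $1$. Clearly $h_\varepsilon(\lambda x)=|\lambda|h_\varepsilon(x)$, and (3.1) with $r=h_\varepsilon(x)$ and $s=h_\varepsilon(y)$ gives the triangle inequality.

For $x\ne0$, the function $\psi(x,\cdot)$ is continuous and vanishes at $0$. Therefore $h_\varepsilon(x)>0$ and $\psi(x,h_\varepsilon(x))=1-2\varepsilon$. By symmetry, $\operatorname{Prob}\{x^T\Delta a>h_\varepsilon(x)\}=\varepsilon$. Since a norm is the support function of its dual unit ball, this is the assertion about hyperplanes.

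Finally, $\mathcal C_\varepsilon$ is the epigraph of $h_\varepsilon$, which gives the formula for $\mathcal X_\varepsilon$. $\square$

## 5. Conclusions and further research

For symmetric log-concave densities and risk levels in $[0,1/2]$, convexity of the PCLP follows from Prékopa's theorem, the identity (3.2), and a supporting line in the plane. The floating body is a consequence of the argument rather than an ingredient.

The proof uses the log-concavity of $F$ only to know that the set $\{F>F(0,0)\}$ is convex. It would be interesting to determine for which other symmetric distributions this weaker property holds.
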